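# Conditional expectile-based value-at-risk: The exact price of subadditivity in GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Expectile-based value-at-risk (EVaR) is recommended because it is subadditive, but capital is set by an estimator of it. We study rules that forecast conditional EVaR from a position's own returns. No such rule that is consistent for all finite-variance GARCH(1,1) models can be subadditive, even asymptotically or up to a constant factor. We then find the least capital compatible with subadditivity up to a factor $K$. Consider positively homogeneous rules that asymptotically never understate risk in these models, whatever the error distribution, and whose average charge is at most a fixed multiple of the standard deviation. The smallest is a filtered historical simulation floored at $c_\tau M/K$. Here $M$ is the largest exponentially weighted volatility, and $c_\tau$ is the largest expectile risk of a standardized error. Minimality holds asymptotically on average over every set of market states, and in probability if subadditivity is required of all data vectors. For $K=1$ the floor always binds, so estimating the dynamics or the error distribution saves no capital. The result extends to ARCH($\infty$) models with nonincreasing weights and to expected shortfall.

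**Keywords:** Conditional EVaR; Filtered historical simulation; Maximal function; Regulatory arbitrage; Subadditivity.

## 1 Introduction

A coherent risk measure does not reward a firm for splitting its positions across accounts (Artzner et al., 1999). This property, subadditivity, is the main argument for replacing value-at-risk by expected shortfall (ES) or by expectile-based value-at-risk (EVaR). Expectiles have the further advantage of being elicitable (Bellini et al., 2014; Ziegel, 2016).

In practice, risk is measured conditionally on recent returns. The standard method is filtered historical simulation (FHS), which fits a volatility model and applies the risk measure to the residuals (Barone-Adesi et al., 1998; Francq and Zakoïan, 2015). Ma, Peng and Zhang (2026) develop it for conditional EVaR and expectile-based expected shortfall (XES) in location-scale models with unspecified errors. Fernandes et al. (2026) treat scale models. Both papers motivate expectiles by coherence, and both analyze one return series at a time. They leave open whether the resulting capital charges, or those of any better estimator, are subadditive.

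The closest earlier work is mainly static. Cont et al. (2010) distinguish a risk measure from the procedure that estimates it, and find a conflict between subadditivity and robustness. Kou et al. (2013) place axioms directly on functions of the data. Aichele et al. (2025) characterize coherent risk estimators and study their consistency for independent samples, and Aichele et al. (2026) consider overlapping samples. Wang (2016) computes the capital saved by splitting a position whose distribution is known. For time series, Francq and Zakoïan (2018) compare univariate and multivariate estimation of portfolio risk. One expects some failure of subadditivity when each account conditions on its own history. To our knowledge, the cost of preventing it has not been determined.

Our first and main contribution is to determine this cost exactly. We allow any positively homogeneous rule based on a position's own returns, with average charge bounded by a multiple of the standard deviation. The rule must asymptotically cover the true risk in every finite-variance GARCH(1,1) model, and splitting must reduce capital by at most a factor $K$. We prove that these rules have an asymptotically smallest member, whose limit is
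$$
\max\{\text{true conditional risk},\ c_\tau M/K\}.
$$
The quantities $c_\tau$ and $M$ are defined in (3), and neither involves an estimated parameter. The rule has the same form as the Basel output floor, which bounds model-based capital below by a fraction of a standardized charge (Basel Committee, 2017). Here both the floor and the standardized charge follow from the axioms.

Our second contribution is the principle behind the lower bound, which holds for nonlinear location-scale models with Lipschitz conditional risk and a positive error density. If a rule of the above kind covers one such model, it must apply that model's response to very large shocks, divided by $K$, to the ordinary returns of other assets. It must do so even when the data show that the model is wrong for them.

Finally, we give two extensions. One treats ES and XES. The other is a finite-sample bound on the response to the latest loss, for rules that may understate risk with a fixed probability.

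Section 2 presents the floored estimator and its optimality. Section 3 gives the general principle and the extensions, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Floored conditional EVaR estimation

Let $Y_t$ be a return and $X_t=(Y_{t-1},Y_{t-2},\ldots)$ its past. Consider a strictly stationary process with finite variance that satisfies
$$
Y_t=m(X_t)+\sigma(X_t)e_t. \tag{1}
$$
Here $\sigma>0$, the errors are independent and identically distributed (IID), and $e_t$ is independent of $X_t$. The error law $F$ has mean zero and variance one.

Fix $\tau\in(0,1/2)$ and put $\psi_\tau(u)=u|\tau-I(u\le0)|$. The expectile $\mu_\tau(F)$ solves $\mathrm E\psi_\tau(e_t-\mu)=0$. With $\rho(F)=-\mu_\tau(F)>0$, the required capital is
$$
r(x)=-\mathrm{EVaR}_\tau(x)=-m(x)+\sigma(x)\rho(F).
$$

A *kernel* is a sequence $w_1\ge w_2\ge\cdots\ge0$ with sum one. Fix a family $\mathcal W$ of kernels with $\inf_{w\in\mathcal W}w_1=0$. Let $\mathcal G$ be the class of processes (1) with arbitrary $F$, with $m=0$, and with
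$$
\sigma^2(x)=(1-\kappa)v+\kappa\sum_{j\ge1}w_jx_j^2,\qquad v>0,\quad 0\le\kappa<1,\quad w\in\mathcal W. \tag{2}
$$
Each choice has a stationary solution with variance $v$ that is a function of $(e_t,e_{t-1},\ldots)$ (Giraitis et al., 2000). We always use this solution.

The kernels $w_j=(1-\beta)\beta^{j-1}$, $0\le\beta<1$, give all covariance-stationary GARCH(1,1) models. The family of all kernels gives the finite-variance ARCH($\infty$) models with nonincreasing weights. IID returns correspond to $\kappa=0$. Define
$$
c_\tau=\frac{1-2\tau}{2\sqrt{\tau(1-\tau)}},\qquad M(x)=\sup_{w\in\mathcal W}\Big(\sum_{j\ge1}w_jx_j^2\Big)^{1/2}. \tag{3}
$$
The constant $c_\tau$ is the maximum of $\rho(F)$, a mean-variance bound of the type due to Scarf (1958).

To estimate (2), write $A_k(x)=k^{-1}\sum_{j\le k}x_j^2$ and $\nu_w(\{k\})=k(w_k-w_{k+1})$. Then $\nu_w$ is a probability measure, and $\sum_jw_jx_j^2=\int A_k(x)\,\nu_w(dk)$. Let $\mathcal N$ be the weak closure of the measures $(1-\kappa)\delta_\infty+\kappa\nu_w$ on the compact space $\mathbb N\cup\{\infty\}$. For GARCH(1,1), it is indexed by $(\kappa,\beta)\in[0,1]^2$. From $Y_1,\ldots,Y_n$, compute
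$$
\widehat v=\frac1n\sum_{t=1}^nY_t^2,\qquad s_t(\nu)=\int A_{\min(k,t-1)}(X_t)\,\nu(dk),\quad 2\le t\le n+1.
$$
For $K\ge1$, the estimator has three steps.

**Step 1:** Choose $\widehat\nu\in\mathcal N$ to minimize
$$
\sum_{t=2}^n\Big[\log\{\widehat v+s_t(\nu)\}+\frac{\widehat v+Y_t^2}{\widehat v+s_t(\nu)}\Big],
$$
and put $\widehat s_t=s_t(\widehat\nu)$. Ties are broken measurably as a function of $(Y_1,\ldots,Y_n)/\widehat v^{1/2}$.

**Step 2:** Let $\widehat F$ be the empirical law of the residuals $Y_t/\widehat s_t^{1/2}$, with weights proportional to $\min(\widehat s_t,\widehat v)$. Put $\widehat R_n=\widehat s_{n+1}^{1/2}\rho(\widehat F)$. If $\widehat v=0$ or all weights vanish, put $\widehat R_n=0$.

**Step 3:** Put
$$
R_n^*=c_\tau\sup_{\nu\in\mathcal N}s_{n+1}(\nu)^{1/2},\qquad R_n^K=\max\big\{\min(\widehat R_n,R_n^*),\ R_n^*/K\big\}. \tag{4}
$$

**Remark 1.** Steps 1 and 2 are a version of the estimator of Ma et al. (2026). Adding $\widehat v$ in the quasi-likelihood and weighting the residuals make it consistent throughout $\mathcal G$, including unidentified cases. Step 3 is the essential change.

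### 2.2 Asymptotic optimality

A *rule* is a sequence of Borel maps $R_n:\mathbb R^n\to[0,\infty)$. For a process $U$, write $R_n(U)=R_n(U_1,\ldots,U_n)$. The rule is *consistent* for $Y$ if $R_n(Y)-r(X_{n+1})\to0$ in probability. The notation $a_n\le b_n+o_P(1)$ means that $P(a_n>b_n+\eta)\to0$ for every $\eta>0$.

Two assets suffice to show that consistency must be given up.

**Theorem 1.** *Let $Y\in\mathcal G$ have $\kappa>0$ and an everywhere positive error density. Let $Z$ be independent standard Gaussian white noise. If a rule is consistent for $Y$ and for $Z$, there is no finite $K$ for which both of the following hold:*
$$
R_n(Y+Z)\le K\{R_n(Y)+R_n(Z)\}+o_P(1),
$$
$$
R_n(Y)\le K\{R_n(Y+Z)+R_n(-Z)\}+o_P(1).
$$

We therefore ask only that the rule cover the risk. A *market* is a finite collection of independent processes from $\mathcal G$, and a *portfolio* is a fixed linear combination of them. We use the following conditions, with constants $K\ge1$ and $C<\infty$.

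**(C1)** $R_n(\lambda y)=\lambda R_n(y)$ for all $\lambda>0$ and $y\in\mathbb R^n$.

**(C2)** For any finitely many portfolios $U^i$ in one market,
$$
R_n\Big(\sum_iU^i\Big)\le K\sum_iR_n(U^i)+o_P(1).
$$

**(C3)** For every portfolio $U$, $\limsup_n\mathrm ER_n(U)\le C(\mathrm EU_1^2)^{1/2}$.

**(C4)** For every $Y\in\mathcal G$, $r(X_{n+1})\le R_n(Y)+o_P(1)$.

Condition (C1) says that the currency unit is irrelevant. Condition (C2) limits the gain from splitting. It concerns only splits fixed before the data are seen, and only independent assets. Condition (C3) excludes unbounded average charges, and $C$ may be arbitrarily large. Condition (C4) is the one-sided half of consistency. It requires nothing for portfolios outside $\mathcal G$. We also use the exact form of (C2).

**(C2′)** $R_n(\sum_iy^i)\le K\sum_iR_n(y^i)$ for all $n$ and all finite families of vectors $y^i\in\mathbb R^n$.

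**Theorem 2.** *The rule $R_n^K$ satisfies (C1), (C2′), (C4), and (C3) with $C=2c_\tau$. For every $Y\in\mathcal G$,*
$$
\mathrm E\Big|R_n^K(Y)-\max\{r(X_{n+1}),\ c_\tau M(X_{n+1})/K\}\Big|\to0.
$$

The main result is that no other rule is asymptotically cheaper on any set of market states.

**Theorem 3.** *Let a rule satisfy (C1)–(C4), and let $Y\in\mathcal G$.*

*(i) For every Borel set $B$ of histories,*
$$
\liminf_{n\to\infty}\mathrm E\big[\{R_n(Y)-R_n^K(Y)\}\,I(X_{n+1}\in B)\big]\ge0.
$$

*(ii) If the rule also satisfies (C2′), then $R_n^K(Y)\le R_n(Y)+o_P(1)$.*

One rule is thus smallest for every process in $\mathcal G$ at once. For $K=1$ it is $R_n^*$, which discards Steps 1 and 2. Even on Gaussian white noise, a subadditive rule must charge for the worst error distribution and for the kernel that gives the highest current volatility.

The cost can be read from Lemma 2 in the Appendix, which gives $M\ge\sqrt v$ and $\mathrm EM\le2\sqrt v$. For $K=1$, the limiting average capital lies between $c_\tau\sqrt v$ and $2c_\tau\sqrt v$. At $\tau=0.05$ we have $c_\tau\approx2.06$, whereas $\rho\approx1.14$ for Gaussian errors. Gaussian white noise is therefore charged at least 1.8 times its risk. For general $K$, the limiting floor exceeds the true risk with probability at most $c_\tau^2/\{K^2\rho(F)^2(1-\kappa)\}$.

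## 3 General Location-Scale Models and Two Extensions

The lower bound does not depend on the form (2). Let $Y'$ follow (1), with history $X'_t$ and required capital $r'$. We impose the following condition.

**(C5)** The error density of $Y'$ is everywhere positive. There are summable $a_j\ge0$ such that, with $\|x\|^2=\sum_ja_jx_j^2$, the functions $m$ and $\sigma>0$ are defined on $\{\|x\|<\infty\}$ and
$$
|r'(x)-r'(\tilde x)|\le\|x-\tilde x\|.
$$

The response of this model to very large shocks is
$$
r^\infty(x)=\limsup_{\varepsilon\downarrow0}\varepsilon\,r'(x/\varepsilon).
$$
This function is finite and 1-Lipschitz. For convex $r'$, it is the recession function of convex analysis (Rockafellar, 1970).

**Theorem 4.** *Let $Y'$ satisfy (C5). Let $Y_t=g(\zeta_t,\zeta_{t-1},\ldots)$ have mean zero and finite variance, where the $\zeta_t$ are IID. Suppose that a rule satisfies (C1), the inequality in (C4) for the single process $Y'$, and (C2)–(C3) in markets formed by $Y'$ and independent copies of $Y$. Then, for every Borel set $B$,*
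$$
\liminf_{n\to\infty}\mathrm E[R_n(Y)I(X_{n+1}\in B)]\ge K^{-1}\mathrm E[r^\infty(X_1)I(X_1\in B)].
$$

On the right-hand side, the function $r^\infty$ belongs to $Y'$, but it is evaluated at the history of $Y$. The reason is that the returns of a portfolio do not reveal which asset caused a shock. A crisis in $Y'$ can coincide with ordinary moves in many copies of $Y$, leaving no trace in the portfolio that holds their difference.

If a rule covers countably many models, the bound holds with the supremum of their functions $r^\infty$. For finitely many models, partition $B$ according to which function is largest. Then pass to the limit by monotone convergence. Two examples follow.

First, take the AR(1)-ARCH(1) models simulated by Ma et al. (2026),
$$
Y'_t=\beta_0+\beta_1Y'_{t-1}+\{\beta_2^2+\beta_3^2(Y'_{t-1})^2\}^{1/2}e_t,\qquad \beta_2\neq0,\quad\beta_1^2+\beta_3^2<1.
$$
Here $r^\infty(x)=-\beta_1x_1+\rho(F)|\beta_3x_1|$. Covering all these models forces the floor $(1+c_\tau^2)^{1/2}|Y_n|/K$, in the sense of Theorem 4.

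Second, take the Gaussian ARCH models with $\sigma^2(x)=(1+x_j^2)/2$, for $j\ge1$. Covering all of them forces a floor proportional to $\sup_j|x_j|$. This is infinite on Gaussian white noise, contrary to (C3). Hence, for ARCH models of unrestricted order with unrestricted weights, no rule satisfies (C1)–(C4) for any finite $K$ and $C$.

### 3.1 Expected shortfall and expectile-based expected shortfall

Changing the risk measure changes only the constant.

**Corollary 1.** *Let $\rho$ be a law-invariant coherent risk measure that is Lipschitz on $L^q$ for some $1\le q<2$. Theorems 2–4 hold for $\rho$, with $c_\tau$ replaced by the supremum $c_\rho$ of $\rho(F)$ over laws with mean zero and variance one. This covers ES and $-\mathrm{XES}_\tau=-\tau^{-1}\int_0^\tau\mu_s\,ds$.*

For ES at level $\tau$, the classical value is $c_\rho=\sqrt{(1-\tau)/\tau}$. At the regulatory level $\tau=0.025$ this is about 6.24, against 2.34 for Gaussian errors.

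### 3.2 Finite samples and occasional shortfalls

Theorems 3 and 4 rely on rare events and give no rate. For the response to the latest loss, we can give a bound at every sample size that tolerates a fixed probability of understating risk.

**Theorem 5.** *Let $0<24\delta\le\eta<1$. There is a unit-variance ARCH(1) process $Y$, depending only on $\tau$, $\delta$ and $\eta$, with the following property. Suppose that, for some $n$, the map $R_n$ satisfies (C1), (C2′),*
$$
\mathrm ER_n(Y)\le C\quad\text{and}\quad P\{R_n(Y)<r(X_{n+1})\}\le\delta.
$$
*Then every IID sequence $Z$ with mean zero satisfies*
$$
\mathrm E[R_n(Z)\mid Z_n]\ge\frac1K\Big\{(1-\eta)c_\tau-\frac{14KC\sqrt\delta}{\eta}\Big\}\max(-Z_n,0).
$$

The one-day part of the floor is therefore already forced when $K^2C^2\delta$ is small.

## 4 Conclusion

The subadditivity of EVaR does not survive consistent forecasting from a position's own returns in GARCH models. Under (C1)–(C4), the cheapest way to limit the gain from splitting to a factor $K$ is to floor FHS at $c_\tau M/K$. Full subadditivity removes all capital savings from estimation.

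The results concern rules that see only the position's own returns. A rule that observes all underlying assets, and evaluates every portfolio on one common set of scenarios, is subadditive by construction. Our lower bounds give a reason to prefer that design. Two questions remain open: the smallest rule when risk may be understated with a fixed probability, and the smallest rule when the conditional mean is also unknown.

## Appendix: Proofs

### A.1 Auxiliary lemmas

**Lemma 1.** *The expectile is Lipschitz on $L^1$. Among laws with mean zero and variance one, $\rho(F)\le c_\tau$, with equality for a two-point law. The bound is also approached by laws with a positive density $f$ for which $(\log f)''$ is bounded.*

*Proof.* The slopes of $\psi_\tau$ lie in $[\tau,1-\tau]$, which gives the Lipschitz constant $(1-\tau)/\tau$.

Put $\mu=\mu_\tau(F)$ and $\pi=P(e\le\mu)$. Let $D$ be $|\tau-I(e\le\mu)|$ divided by its mean. Then $\mu=\mathrm E[eD]=\mathrm{Cov}(e,D)$. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give
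$$
|\mu|\le\frac{(1-2\tau)\sqrt{\pi(1-\pi)}}{(1-\tau)\pi+\tau(1-\pi)}\le c_\tau.
$$
Equality holds for the variable $e^*$ that equals $-\sqrt{(1-\tau)/\tau}$ with probability $\tau$ and $\sqrt{\tau/(1-\tau)}$ otherwise.

Finally, take $\sqrt{1-h^2}\,e^*+hN$, with $N$ independent and standard normal, and let $h\downarrow0$. Its density is a Gaussian density times a positive combination of two exponentials, so $(\log f)''$ is bounded. ∎

For $Y\in\mathcal G$, put $A_\infty=v$ and $\bar s_t(\nu)=\int A_k(X_t)\,\nu(dk)$. For any stationary process, put $H_t=\sup_{k<\infty}A_k(X_t)^{1/2}$.

**Lemma 2.** *For a stationary process with second moment $v$, $P(H_t>h)\le v/h^2$ and $\mathrm EH_t\le2\sqrt v$. For $Y\in\mathcal G$, the following also hold.*

*(i) Almost surely, $\bar s_t$ is continuous on $\mathcal N$, and*
$$
\max\{v,\sigma^2(X_t)\}\le\sup_{\nu\in\mathcal N}\bar s_t(\nu)=M(X_t)^2\le H_t^2.
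$$
*The supremum defining $M(X_t)$ may be restricted to a fixed countable subfamily of $\mathcal W$.*

*(ii) $\sup_{\nu\in\mathcal N}|s_t(\nu)-\bar s_t(\nu)|\to0$ in probability as $t\to\infty$.*

*Proof.* The tail bound is the maximal ergodic inequality. Integrating $\min(1,v/h^2)$ gives the mean bound.

By the ergodic theorem, $A_k(X_t)\to v$ almost surely. Thus $k\mapsto A_k(X_t)$ is continuous on $\mathbb N\cup\{\infty\}$, and $\bar s_t$ is continuous. Since $\nu_w(\{k\})\le kw_1$ and $\inf w_1=0$, the measure $\delta_\infty$ is a limit of measures $\nu_w$. Part (i) follows from linearity in $\nu$ and separability.

The quantity in (ii) is at most $\sup_{k\ge t-1}|A_k(X_t)-A_{t-1}(X_t)|$. By stationarity, this has the same law as the corresponding expression at $X_1$, which tends to zero almost surely. ∎

In the proofs of Theorems 1 and 4, we use stationarity to index the sample by $t=1-n,\ldots,0$, and write $X=(Y_0,Y_{-1},\ldots)$. All sample sizes are then defined on one probability space. An inequality that holds up to $o_P(1)$ remains valid under any fixed absolutely continuous law.

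**Lemma 3.** *Let $Y$ follow (1) with an everywhere positive error density. Adding a fixed vector to $(Y_{1-k},\ldots,Y_0)$ gives a law absolutely continuous with respect to that of $(Y_t)_{t\le0}$.*

*Proof.* Given the earlier history, these $k$ coordinates have an everywhere positive density, namely the product of the transition densities. ∎

### A.2 Proof of Theorem 1

Suppose that both inequalities hold. The first, with consistency, shows that $R_n(Y+Z)$ is bounded in probability. Let $\rho_0$ be the risk of a standard normal variable. Since $-Z$ has the law of $Z$, the second inequality gives
$$
r(X)\le K\{R_n(Y+Z)+\rho_0\}+o_P(1).
$$
Add $\lambda$ to $Y_0$ and subtract it from $Z_0$. The sum $Y+Z$ is unchanged, and the new joint law is absolutely continuous by Lemma 3. Hence, for each fixed $\lambda$,
$$
\rho(F)\sqrt{\kappa w_1}\,|Y_0+\lambda|\le K\{R_n(Y+Z)+\rho_0\}+o_P(1).
$$
For large $\lambda$, this contradicts boundedness in probability. ∎

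### A.3 Proof of Theorem 2

Condition (C1) holds by construction. The map $R_n^*$ is a supremum of weighted Euclidean seminorms, so it is subadditive. Since $R_n^*/K\le R_n^K\le R_n^*$,
$$
R_n^K\Big(\sum_iy^i\Big)\le\sum_iR_n^*(y^i)\le K\sum_iR_n^K(y^i).
$$
This is (C2′). Also $R_n^K\le c_\tau H_{n+1}$, so Lemma 2 gives (C3).

We next prove that $\widehat R_n$ is consistent. Fix $Y\in\mathcal G$ and write $\sigma_t=\sigma(X_t)$. For $u\in[v/2,2v]$, put
$$
\ell_t(u,s)=\log(u+s)+\frac{u+Y_t^2}{u+s}.
$$
For $0\le s\le H_t^2$, its absolute value is at most a constant times $1+Y_t^2+H_t$, which is integrable. It is Lipschitz in $s$ with a constant proportional to $1+Y_t^2$. Lemma 2(ii) and uniform integrability give
$$
\mathrm E\sup_{u,\nu}|\ell_t(u,s_t(\nu))-\ell_t(u,\bar s_t(\nu))|\to0.
$$

Averages of stationary ergodic random continuous functions on a compact metric space converge uniformly if the supremum norm is integrable (Ranga Rao, 1962). Since $\widehat v\to v$, the criterion of Step 1, divided by $n$, therefore converges uniformly in probability to the continuous function
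$$
L(\nu)=\mathrm E\Big[\log\{v+\bar s_1(\nu)\}+\frac{v+\sigma_1^2}{v+\bar s_1(\nu)}\Big].
$$
The function $z\mapsto\log z+b/z$ is uniquely minimized at $z=b$. Thus the minimizers of $L$ form the compact set
$$
\mathcal N_0=\{\nu\in\mathcal N:\bar s_1(\nu)=\sigma_1^2\text{ almost surely}\},
$$
which contains the true measure. It follows that $\mathrm{dist}(\widehat\nu,\mathcal N_0)\to0$ in probability.

By continuity and separability, almost surely $\bar s_t=\sigma_t^2$ on all of $\mathcal N_0$. The stationary variables
$$
\sup\{|\bar s_t(\nu)-\sigma_t^2|:\mathrm{dist}(\nu,\mathcal N_0)\le h\}
$$
therefore tend to zero almost surely as $h\downarrow0$. With Lemma 2(ii), this gives, in probability,
$$
\widehat s_{n+1}-\sigma_{n+1}^2\to0,\qquad \frac1n\sum_{t=2}^n\min(|\widehat s_t-\sigma_t^2|,1)\to0.
$$

Now $\sigma_t^2\ge(1-\kappa)v$, and $e_t$ is independent of $\sigma_t$. For every bounded Lipschitz function $\varphi$, the ergodic theorem yields
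$$
\frac1n\sum_{t=2}^n\min(\widehat s_t,\widehat v)\,\varphi(Y_t/\widehat s_t^{1/2})\to\mathrm E\min(\sigma_1^2,v)\;\mathrm E\varphi(e_1)
$$
in probability. Hence $\widehat F\to F$ weakly in probability. The second moment of $\widehat F$ is at most $\sum_tY_t^2/\sum_t\min(\widehat s_t,\widehat v)=O_P(1)$. The convergence thus holds in Wasserstein distance of every order $q<2$. By Lemma 1, $\rho(\widehat F)\to\rho(F)$, and $\widehat R_n$ is consistent.

Lemmas 1 and 2 give $R_n^*=c_\tau M(X_{n+1})+o_P(1)$ and $r(X_{n+1})\le c_\tau M(X_{n+1})$. Substitution in (4) proves the stated limit in probability, and hence (C4). Both terms are bounded by $c_\tau H_{n+1}$, so the convergence also holds in $L^1$. ∎

### A.4 Proof of Theorem 4

Choose a subsequence along which the lower limit is attained. By (C3), we may also assume that $(R_n(Y),\zeta)$ converges in law to $(R,\zeta)$, where $\zeta=(\zeta_0,\zeta_{-1},\ldots)$ and $\mathrm ER<\infty$. The law of $\zeta$ does not depend on $n$. Approximating indicators in $L^1$ by continuous functions therefore gives
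$$
\mathrm E[\varphi(R_n(Y))I_A]\to\mathrm E[\varphi(R)I_A] \tag{5}
$$
for every bounded continuous $\varphi$ and every event $A$ determined by $\zeta$. We claim that, whenever $P(A)>0$,
$$
K\,\mathrm E[R\mid A]\ge r^\infty(x_A),\qquad x_A=\mathrm E[X\mid A]. \tag{6}
$$
Suppose first that $A$ depends only on $\zeta_{1-k},\ldots,\zeta_0$. Earlier returns have mean zero and are independent of $A$, so $x_A$ vanishes beyond its first $k$ coordinates.

*A split.* Let $Y^1,\ldots,Y^N$ be independent copies of $Y$, independent of $Y'$. For $\varepsilon>0$, put
$$
W=\varepsilon Y'-\frac1N\sum_{i=1}^NY^i.
$$
The position $\varepsilon Y'$ splits into $W$ and the accounts $Y^i/N$. Conditions (C1), (C2) and (C4) give
$$
\varepsilon r'(X')\le K\Big\{R_n(W)+\frac1N\sum_iR_n(Y^i)\Big\}+o_P(1). \tag{7}
$$

*A change of law that leaves $W$ fixed.* Obtain $\widetilde Y^i$ from $Y^i$ by independently redrawing its last $k$ innovations from their conditional law given $A$. Then $\widetilde Y^i$ has the law of $Y$ given $A$. Put
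$$
d=\frac1N\sum_i(\widetilde Y^i-Y^i),\qquad \widetilde Y'=Y'+d/\varepsilon.
$$
The sequence $d$ vanishes outside the last $k$ dates, and
$$
\varepsilon\widetilde Y'-\frac1N\sum_i\widetilde Y^i=W.
$$

The joint law of the $\widetilde Y^i$ has density at most $P(A)^{-N}$ with respect to that of the $Y^i$. Given all the $Y^i$ and $\widetilde Y^i$, the process $\widetilde Y'$ is a fixed shift of $Y'$ in $k$ coordinates. By Lemma 3 and Fubini's theorem, the law of $(\widetilde Y^1,\ldots,\widetilde Y^N,\widetilde Y')$ is absolutely continuous with respect to that of $(Y^1,\ldots,Y^N,Y')$. Neither law depends on $n$. Writing $d$ also for the history $(d_0,d_{-1},\ldots)$, we obtain from (7)
$$
\varepsilon r'(X'+d/\varepsilon)\le K\Big\{R_n(W)+\frac1N\sum_iR_n(\widetilde Y^i)\Big\}+o_P(1). \tag{8}
$$

*Passage to the limit.* The variables in (8) are jointly tight. Take a limit in law along a further subsequence, in which (8) holds almost surely without the remainder. By (5), the limit of each $R_n(\widetilde Y^i)$ has mean $\mathrm E[R\mid A]$. By Fatou's lemma and (C3), the limit of $R_n(W)$ has mean at most $C(\mathrm EW_0^2)^{1/2}$. Taking expectations gives
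$$
\mathrm E[\varepsilon r'(X'+d/\varepsilon)]\le KC\big\{\varepsilon^2\mathrm E(Y_0')^2+N^{-1}\mathrm EY_0^2\big\}^{1/2}+K\,\mathrm E[R\mid A].
$$
By (C5), the left-hand side is at least
$$
\varepsilon r'(x_A/\varepsilon)-\varepsilon\mathrm E\|X'\|-\mathrm E\|d-x_A\|.
$$
Here $\mathrm E\|X'\|<\infty$, because the $a_j$ are summable. The last term tends to zero as $N\to\infty$, by the law of large numbers in $\mathbb R^k$. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ proves (6) for these events.

Every event determined by $\zeta$ can be approximated in probability by such events. Since $R$ and $\|X\|$ are integrable and $r^\infty$ is Lipschitz, (6) holds in general.

*Localization.* Fix $\eta>0$. Partition $B\cap\{\|x\|<\infty\}$ into countably many Borel sets $B_i$ of diameter at most $\eta$. On each event $A_i=\{X\in B_i\}$ of positive probability, $\|x_{A_i}-X\|\le\eta$. Multiplying (6) by $P(A_i)$ and summing gives
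$$
K\,\mathrm E[R\,I(X\in B)]\ge\mathrm E[r^\infty(X)I(X\in B)]-\eta.
$$
Apply (5) with $\varphi(z)=\min(z,T)$ and let $T\to\infty$. This shows that the lower limit in the theorem is at least $\mathrm E[R\,I(X\in B)]$. Letting $\eta\downarrow0$ completes the proof. ∎

### A.5 Proof of Theorem 3

Let $Y'\in\mathcal G$ have parameters $v=1$, $\kappa$ and $w$, and an error law $F$ with a smooth density as in Lemma 1. It satisfies (C5) with $a_j=\rho(F)^2\kappa w_j$, and
$$
r'(x)\ge r^\infty(x)=\|x\|.
$$
By Lemmas 1 and 2, there is a countable family of such processes for which, under the law of $Y$,
$$
\sup_{Y'}r^\infty(X_{n+1})=c_\tau M(X_{n+1})\quad\text{almost surely}. \tag{9}
$$

*Part (i).* Theorem 4, the partition argument following it, and (9) give
$$
\liminf_n\mathrm E[R_n(Y)I(X_{n+1}\in B)]\ge K^{-1}c_\tau\mathrm E[M(X_1)I(X_1\in B)].
$$
By (C4), the positive part of $r(X_{n+1})-R_n(Y)$ tends to zero in probability. It is bounded by the integrable stationary variable $r(X_{n+1})$, so it tends to zero in $L^1$. The same lower limit is therefore also at least $\mathrm E[r(X_1)I(X_1\in B)]$. Split $B$ according to whether $r\ge c_\tau M/K$, add the two bounds, and use Theorem 2.

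*Part (ii).* The law of $X_{n+1}$ does not depend on $n$. By (9), (C4) and Theorem 2, it therefore suffices to show that, for each $Y'$ above,
$$
\|X_{n+1}\|\le KR_n(Y)+o_P(1).
$$
Suppose not. Then, for some $\eta>0$, the probability of $KR_n(Y)<\|X_{n+1}\|-4\eta$ is bounded away from zero along a subsequence. Finitely many balls of radius $\eta$ carry almost all the law of $X_{n+1}$. Hence there are $x$ and $p>0$ such that, along a further subsequence,
$$
E_n=\{\|X_{n+1}-x\|\le\eta,\ KR_n(Y)\le\|x\|-3\eta\}
$$
has probability at least $p$.

Put $u=\mathrm E[(Y_1,\ldots,Y_n)\mid E_n]$. The $Y_t$ are orthogonal, so Bessel's inequality gives
$$
\sum_{t=1}^nu_t^2\le\mathrm EY_1^2/p. \tag{10}
$$
In finite dimensions, the mean of a random vector lies in the convex hull of any set that contains it almost surely. Thus $u$ is a convex combination of vectors $y$ with $KR_n(y)\le\|x\|-3\eta$. Conditions (C1) and (C2′) give
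$$
R_n(\varepsilon Y'+u)\le K\varepsilon R_n(Y')+\|x\|-3\eta. \tag{11}
$$

We next show that (C4) remains valid for $\widetilde Y'=Y'+u/\varepsilon$, where $u_t=0$ for $t\le0$ and $\varepsilon$ is fixed. Let $\sigma_t$ and $\tilde\sigma_t$ be the volatility function of $Y'$ evaluated at the original and shifted histories. Both are at least $\sqrt{1-\kappa}$. The triangle inequality gives
$$
\sum_{t=1}^n(\sigma_t-\tilde\sigma_t)^2\le\varepsilon^{-2}\sum_{t=1}^nu_t^2. \tag{12}
$$
Put $\alpha_t=u_t/(\varepsilon\tilde\sigma_t)$ and $b_t=\sigma_t/\tilde\sigma_t$. Up to time $n$, the Kullback–Leibler divergence of the shifted law $\widetilde P$ from the original law $P$ is
$$
\mathrm{KL}=\sum_{t=1}^n\mathrm E\big[\log f(e_t)-\log f(\alpha_t+b_te_t)-\log b_t\big].
$$
We have $\mathrm E(\log f)'(e_t)=0$ and $\mathrm E[e_t(\log f)'(e_t)]=-1$. By Taylor's formula, the conditional mean of the $t$th term is at most
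$$
b_t-1-\log b_t+\tfrac12\sup|(\log f)''|\,\{\alpha_t^2+(b_t-1)^2\}.
$$
Moreover, $b_t-1-\log b_t\le(\sigma_t-\tilde\sigma_t)^2/(\sigma_t\tilde\sigma_t)$. Thus (10) and (12) bound $\mathrm{KL}$ uniformly in $n$. The entropy inequality
$$
\widetilde P(G)\le\frac{\mathrm{KL}+\log2}{\log\{1/P(G)\}}
$$
then transfers (C4) to the shifted process.

Let $U=(u_n,\ldots,u_1,0,\ldots)$. By Jensen's inequality, $U$ is within $\eta$ of $x$ truncated after $n$ coordinates. Hence $\|U\|\ge\|x\|-\eta-o(1)$. The transferred condition (C4), with (C1), gives
$$
\|x\|-\eta-\varepsilon\|X'_{n+1}\|\le R_n(\varepsilon Y'+u)+o_P(1).
$$
Combining this with (11) yields
$$
2\eta\le\varepsilon\{\|X'_{n+1}\|+KR_n(Y')\}+o_P(1).
$$
The term in braces is bounded in probability by (C3). A sufficiently small $\varepsilon$ gives a contradiction. ∎

### A.6 Proof of Corollary 1

The proofs of Theorems 2–4 use four facts about $\rho$:

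- it is equivariant under changes of location and scale;
- $0\le\rho(F)\le c_\rho<\infty$ for standardized $F$;
- it is continuous in a Wasserstein distance of order $q<2$;
- $c_\rho$ is approached by positive densities with bounded $(\log f)''$.

The first three follow from the assumptions, since a law-invariant coherent risk measure dominates the negative mean. For the fourth, approximate $F$ in $L^2$ by a compactly supported law convolved with a Gaussian, and standardize.

ES is Lipschitz on $L^1$. For XES, let $s<1/2$. Coherence of $-\mu_s$ and the representation in Lemma 1 give
$$
|\mu_s(e)-\mu_s(e')|\le-\mu_s(-|e-e'|)=\mathrm E[|e-e'|D],
$$
where $0\le D\le1/s$ and $\mathrm ED=1$. By Hölder's inequality, this is at most $s^{-1/q}(\mathrm E|e-e'|^q)^{1/q}$. The bound is integrable in $s$ for $q=3/2$. ∎

### A.7 Proof of Theorem 5

Put $L=\sqrt{\eta/(6\delta)}\ge2$. Let $J$ equal $L$ and $-L$ with probability $3\delta$ each, and zero otherwise. With $e^*$ from Lemma 1 independent of $J$, take
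$$
e=\frac{e^*+J}{\sqrt{1+\eta}},\qquad \sigma^2(x)=\eta+(1-\eta)x_1^2.
$$
Since $\psi_\tau$ is concave, Jensen's inequality gives $\rho(e^*+J)\ge c_\tau$. Therefore
$$
r(x)\ge c_\tau\sqrt{\frac{1-\eta}{1+\eta}}\,|x_1|\ge(1-\eta)c_\tau|x_1|.
$$

As in Wang (2016), define the least charge obtainable by splitting,
$$
S(y)=\inf\Big\{\sum_iR_n(y^i):\sum_iy^i=y\Big\}.
$$
It is sublinear, and $R_n/K\le S\le R_n$. Put $\gamma=S(0,\ldots,0,-1)$. Jensen's inequality gives
$$
\mathrm E[R_n(Z)\mid Z_n]\ge\gamma\max(-Z_n,0),
$$
so it remains to bound $\gamma$.

Let $Y^\circ=(Y_1,\ldots,Y_{n-1},0)$. Conditional Jensen gives $\mathrm ES(Y^\circ)\le\mathrm ES(Y)\le C$. Thus $S(Y^\circ)\le2C$ with probability at least $1/2$. This event is independent of $\{J_n=-L\}$, so their intersection has probability at least $3\delta/2$. It therefore contains an outcome at which $R_n(Y)\ge r(X_{n+1})$. At that outcome,
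$$
(1-\eta)c_\tau|Y_n|\le R_n(Y)\le KS(Y)\le K(\gamma|Y_n|+2C).
$$
Since $e^*\le1$, we also have $-Y_n\ge\sqrt\eta\,L/(2\sqrt2)=\eta/(4\sqrt{3\delta})$. Dividing by $|Y_n|$ and using $8\sqrt3<14$ gives
$$
K\gamma\ge(1-\eta)c_\tau-14KC\sqrt\delta/\eta.\qquad∎
$$

## References

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2025). Coherent estimation of risk measures. Preprint.

Aichele, M., Cialenco, I., Jelito, D. and Pitera, M. (2026). Expected shortfall estimation and capital coverage under overlapping scenarios. arXiv:2610.41624.

Artzner, P., Delbaen, F., Eber, J.-M. and Heath, D. (1999). Coherent measures of risk. *Mathematical Finance*, 9, 203–228.

Barone-Adesi, G., Bourgoin, F. and Giannopoulos, K. (1998). Don't look back. *Risk*, 11(8).

Basel Committee on Banking Supervision (2017). *Basel III: Finalising Post-Crisis Reforms*. Bank for International Settlements.

Bellini, F., Klar, B., Müller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 41–48.

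Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10, 593–606.

Fernandes, M., Henriques, V. and Mendes, E. F. (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.

Francq, C. and Zakoïan, J.-M. (2015). Risk-parameter estimation in volatility models. *Journal of Econometrics*, 184, 158–173.

Francq, C. and Zakoïan, J.-M. (2018). Estimation risk for the VaR of portfolios driven by semi-parametric multivariate models. *Journal of Econometrics*, 205, 381–401.

Giraitis, L., Kokoszka, P. and Leipus, R. (2000). Stationary ARCH models: Dependence structure and central limit theorem. *Econometric Theory*, 16, 3–22.

Kou, S., Peng, X. and Heyde, C. C. (2013). External risk measures and Basel accords. *Mathematics of Operations Research*, 38, 393–417.

Ma, Y., Peng, H. and Zhang, F. (2026). Conditional expectile-based value-at-risk: Semiparametric estimation and inference. arXiv:2611.02716.

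Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics*, 33, 659–680.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, 201–209. Stanford University Press.

Wang, R. (2016). Regulatory arbitrage of risk measures. *Quantitative Finance*, 16, 337–347.

Ziegel, J. F. (2016). Coherence and elicitability. *Mathematical Finance*, 26, 901–918.
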